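# Sharp Worst-Case Limits of Lightweight Coordination for Task Offloading in Wireless Edge Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that share an edge server must decide when to offload without knowing what the others are about to do. Fox, De Pellegrini and Altman coordinate them through one offloading constraint per device and no real-time messages. We ask how much a coordinator that observes all $N$ devices could gain by broadcasting in every slot. We study the worst case over ergodic three-action local MDPs under the long-run average cost, with a convex, polynomially bounded congestion penalty and a fixed bound on the optimal mean load. As $N\to\infty$, the optimality gap with $o(N)$ bits per slot equals an explicit Poisson excess cost, which their local policies already guarantee for a suitable constraint vector. The gap vanishes only when the expected rate reaches one bit per device per slot, the cost of dictating every action. For linear penalties we determine the whole trade-off: $\rho N$ bits per slot remove exactly a fraction $\rho$ of the gap. The hard instances have heterogeneous devices with exponentially many local states.

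## 1 Introduction

An edge server works best when its load is steady. A central scheduler can keep it steady by letting one agent offload when another holds back. Agents that act independently can control the mean load but cannot offset each other's fluctuations, and a convex congestion cost charges for these fluctuations.

The DCC framework (Decentralized Coordination via CMDPs) of Fox, De Pellegrini and Altman [1] controls the mean. Each agent solves a constrained Markov decision process (CMDP) that limits how often it offloads, and the limits are updated rarely. A natural improvement would be to add a light real-time signal, such as a price or a priority threshold. This looks promising, because the agents interact through a single number and the few that offload in a slot can be named with $O(\log N)$ bits.

We show that in the worst case such signals gain nothing. Our results concern ergodic local MDPs with the three actions of [1], the average cost, and a convex penalty of polynomial growth. The optimal mean load is bounded by a constant $\Lambda$, and $N\to\infty$. The contributions are the following.

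- **DCC is minimax optimal at every sublinear rate.** The worst-case gap with $o(N)$ bits per slot is an explicit constant $\Delta(\Lambda)$. The local policies of DCC meet this bound at a suitable constraint vector. The lower bound holds even if the coordinator sees everything and the whole past is shared for free.
- **The critical rate is one bit per agent per slot.** The gap vanishes at this expected rate and at no smaller fraction of it.
- **For linear penalties the trade-off is a straight line.** At rate $\rho N$ with $0\le\rho\le1$, the worst-case gap is $(1-\rho)\Delta(\Lambda)$. Time-sharing between DCC and full dictation is therefore minimax optimal. In particular, the exactness asserted for linear penalties in [1, Proposition 1] does not hold in general.

The lower bound uses heterogeneous agents whose states hold $\Theta(N)$ bits. It limits what can be guaranteed for the general model of [1], and makes no claim about the particular battery model simulated there.

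Section 2 discusses earlier work and Section 3 defines the model. Section 4 derives the trade-off, Section 5 evaluates it on examples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Related works

Replacing a per-slot coupling by an average constraint goes back to Whittle [4], and DCC builds on the theory of CMDPs [2]. Recent work obtains very small optimality gaps for homogeneous weakly coupled MDPs [5], but does not charge the controller for communication. Elessawy and Pappas [10] compare independent and coordinated randomization for two sensors on a shared channel.

Comparing Bernoulli sums with Poisson variables is classical [6, 7]. Makarychev and Sviridenko [8] prove a sharp Poisson bound on the cost of making dependent variables independent. Paccagnan and Gairing [9] show that a Poisson-averaged cost sets the limit of efficient approximation in congestion games. Our upper bound is an application of this comparison. The new part is that the Poisson cost persists under any sublinear amount of communication.

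The closest model is the coordination complexity of Cummings, Ligett, Radhakrishnan, Roth and Wu [11], in which an omniscient coordinator broadcasts once. They approximately coordinate separable convex programs with logarithmically many bits per coupling constraint. They also prove a linear lower bound for matching with as many goods as agents. Kang and Yu [12] schedule active users without collisions using a constant expected number of bits per active user. For dynamic problems, Ren, Torabi and Walsh [13] study the rate needed to reproduce the decisions of an omniscient controller, and Dobbe, Fridovich-Keil and Tomlin [14] apply rate-distortion theory to decentralized policies.

Our lower bound is linear with a single resource and a bounded load, and its leading constant is exact. Like [11], it borrows the principle of the index problem [15]: information must be sent before it is known which part will matter. It also uses Fano's inequality and a random codebook.

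## 3 System model

In each slot, every agent waits, processes locally, or offloads. We use the model of [1] and add a coordinator whose messages are counted.

### 3.1 Markovian formulation

Agent $i\in[N]$ has a finite state space, the actions *wait*, *local* and *offload*, and a local cost $u_i(s_i,a_i)\ge0$. Transitions are independent: $p(s'\mid s,a)=\prod_i p_i(s_i'\mid s_i,a_i)$. If $n(a)$ agents offload, each pays $d(n(a))$. The system cost is thus

$$r(s,a)=\sum_{i=1}^N u_i(s_i,a_i)+f(n(a)),\qquad f(n)=n\,d(n),\quad f(0)=0 .$$

**Assumption 1 (Penalty).** The function $d:[1,\infty)\to\mathbb R$ is convex, strictly increasing and bounded by a polynomial, and $d(1)=0$.

This covers $d(n)=(n-1)^\alpha$ for every $\alpha\ge1$.

**Assumption 2 (Ergodicity).** Each agent has a state that is reached in one step with positive probability from every state under every action.

Every stationary policy then induces an aperiodic chain with one recurrent class. The optimal long-run average cost $J^\star$, over all history-dependent global policies, does not depend on the initial state and is attained by a stationary policy [3, Chapter 8].

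The *load* of a stationary policy is the stationary mean of $n(a)$. Let $\mathcal I_N(\Lambda)$ be the set of $N$-agent instances that satisfy Assumption 2 and have an optimal stationary policy of load at most $\Lambda$.

The formulation in [1] is discounted, with the average cost mentioned as an alternative. Remark 1 gives a discounted version of our lower bound.

### 3.2 Communication model

Let $\mathcal F_t$ consist of all states, actions and messages before slot $t$, together with a shared random seed independent of the transition noise. A *protocol* works as follows in slot $t$.

- The coordinator observes $\mathcal F_t$ and the joint state $s_t$. It broadcasts a word $M_t$ from a binary prefix-free code that may depend on $\mathcal F_t$. The code may consist of the empty word alone.
- Agent $i$ chooses its action as a function of $\mathcal F_t$, its own state $s_{i,t}$, and $M_t$.

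The cost and the rate of the protocol are

$$J=\limsup_{h\to\infty}\frac1h\sum_{t<h}\mathbb E\,r(s_t,a_t),\qquad R=\limsup_{h\to\infty}\frac1h\sum_{t<h}\mathbb E|M_t| .$$

The instance is known to everyone. Uplink traffic, congestion feedback and constraint updates computed from the past are all free. These allowances strengthen the lower bound, and our upper bound does not use the shared history.

Let $J_R$ be the infimum of $J$ over protocols of rate at most $R$. We study the worst-case gap

$$G_N(\Lambda,R)=\sup_{\mathcal I_N(\Lambda)}\,(J_R-J^\star).$$

## 4 Trading communication for cost

Let $\bar f$ be the piecewise linear interpolation of $f$ between the integers, and define

$$F(x)=\mathbb E f(\mathrm{Poisson}(x)),\qquad \Delta(\Lambda)=\max_{0\le x\le\Lambda}\big(F(x)-\bar f(x)\big),\qquad Q(x)=\lfloor x\rfloor+(x-\lfloor x\rfloor)^2 .$$

Here $\bar f(x)$ is the congestion cost of the steadiest integer load with mean $x$, and $F(x)$ is that of a Poisson load. The function $Q$ is continuous and increasing. For linear $d$ we have $F-\bar f=d(2)Q$, so $\Delta(\Lambda)=d(2)Q(\Lambda)$.

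We first show that DCC loses at most $\Delta(\Lambda)$. We then build an instance on which this loss is expensive to avoid. It has three ingredients:

1. **Keys.** In every slot, all agents but one can use their action to copy a fresh random bit held by the remaining agent. Two agents become *linked* by copying each other's bits.
2. **Late activation.** The few agents that must offload are drawn after the copying, so the coordinator cannot know which links will matter.
3. **Tickets.** Active agents obtain complementary schedules by presenting the same ticket, which only linked agents can do. Schedules from different tickets behave independently.

### 4.1 Congestion under independent decisions

Write $\nabla f(n)=f(n+1)-f(n)$. We have $\nabla^2f(0)=2d(2)$, and $\nabla^2f(n)=n\nabla^2d(n)+2\nabla d(n+1)$ for $n\ge1$. Assumption 1 therefore gives

$$\nabla^2f(n)\ge 2d(2)>0\quad\text{for all }n\ge0. \tag{1}$$

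Call $V$ a *Bernoulli–Poisson sum* if it is a finite sum of independent Bernoulli and Poisson variables. Its $j$-th factorial moment is at most $(\mathbb EV)^j$. Hence $\mathbb Ef(V)^2$ is bounded by a polynomial in $\mathbb EV$, and

$$c_\Lambda=\tfrac12\sup\{\mathbb E\nabla^2f(V):V\text{ a Bernoulli–Poisson sum},\ \mathbb EV\le\Lambda+1\}$$

is finite. The next lemma collects standard estimates in the spirit of [6, 7, 8].

**Lemma 1.** *Let $W$ be a finite sum of independent Bernoulli variables with parameters $p_j$. Put $\mu=\sum_jp_j$ and $\sigma=\sum_jp_j^2$. Under Assumption 1:*

- *(a) $\mathbb Ef(W)\le F(\mu)$;*
- *(b) $\mathbb Ef(W)\ge F(\mu)-c_\Lambda\sigma$ if $\mu\le\Lambda+1$;*
- *(c) $\mathbb Ef(W)\ge\bar f(\mu)+d(2)Q(\mu)-d(2)\sigma$.*

*Proof.* See Appendix A.1. ∎

### 4.2 What DCC and time-sharing achieve

For a stationary local policy of agent $i$, let $U_i$ be its average local cost and $K_i$ its offloading frequency. Given a constraint vector $\theta$, put $\theta_{-i}=\sum_{j\ne i}\theta_j$. The average-cost form of the local problem in DCC is

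$$\text{minimize }\ U_i+d(1+\theta_{-i})K_i\quad\text{subject to }\ K_i\le\theta_i. \tag{2}$$

**Proposition 1.** *Let Assumption 1 hold. Every instance in $\mathcal I_N(\Lambda)$ has a vector $\theta$ for which stationary solutions of (2), run independently, cost at most $J^\star+\Delta(\Lambda)$. Moreover, with $R_{\max}=N+(\Lambda+1)\lceil\log_2(N+1)\rceil$,*

$$G_N(\Lambda,R)\le(1-R/R_{\max})_+\,\Delta(\Lambda).$$

*Proof.* Take an optimal stationary policy of load $x\le\Lambda$. Let $\theta_i$ and $U_i^\star$ be the offloading frequency and local cost of agent $i$ under it. Then $\sum_i\theta_i=x$, and Jensen's inequality gives $J^\star\ge\sum_iU_i^\star+\bar f(x)$.

The stationary marginal of $(s_i,a_i)$ satisfies the balance equations of $p_i$. It is therefore the invariant law of a stationary local policy, which is feasible for (2). So a solution of (2) has $K_i\le\theta_i$ and

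$$U_i\le U_i^\star+d(1+\theta_{-i})(\theta_i-K_i).$$

Put $K=\sum_iK_i\le x$ and $\tilde d(y)=\mathbb E\,d(1+\mathrm{Poisson}(y))$. Then $F(y)=y\tilde d(y)$, the function $\tilde d$ is increasing, and $d(1+\theta_{-i})\le\tilde d(x)$ by Jensen's inequality. In the stationary regime the offloading decisions are independent. By Lemma 1(a), the total cost is at most

$$\sum_iU_i^\star+(x-K)\tilde d(x)+K\tilde d(K)\le\sum_iU_i^\star+F(x)\le J^\star+\Delta(\Lambda).$$

Alternatively, the coordinator can dictate the optimal actions. It sends the number of offloading agents, their indices, and one bit for each other agent. This achieves cost $J^\star$ at rate at most $R_{\max}$. A shared coin that selects dictation with probability $\min(1,R/R_{\max})$, and DCC otherwise, gives the second claim. ∎

Proposition 1 shows that a good $\theta$ exists. It does not assert that the learning algorithm of [1] finds it.

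If the only actions were *wait* and *offload*, dictation would need just $O(\log N)$ bits. The third action is therefore essential to what follows.

### 4.3 The hard instance

Fix $\lambda\in(0,\Lambda)$ and a large integer $m$, and then take $N$ large. Set

$$T=Nm,\qquad P=\lceil\sqrt N\rceil,\qquad L=m+f(2m),\qquad\eta=N^{-3}.$$

**Tickets.** A ticket $z$ consists of a set $S\subseteq[N]$ with $1\le|S|\le m$, and a word $z_{ij}\in\{0,1\}^m$ for each ordered pair of distinct members of $S$. The *seat* of $i\in S$ is its rank in $S$. There are at most $(N+1)^m2^{m^3}$ tickets, so for large $N$ each can be given its own $P$-bit name.

**Schedules.** Let $k=\lceil\lambda\rceil$, $q_1=\dots=q_{k-1}=1$ and $q_k=\lambda-k+1$. Then $\sum_lq_l=\lambda$ and $\sum_lq_l^2=Q(\lambda)$.

Consider $k$ independent tokens. Token $l$ is present with probability $q_l$ and, if present, lands on a uniform seat in $[m]$. Let $\nu$ be the law of the set of occupied seats. The number $W_0$ of tokens present satisfies $\mathbb Ef(W_0)=\bar f(\lambda)$.

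**Lemma 2.** *For fixed $m$ and large $N$, there is a table of sets $B(z,\tau)\subseteq[m]$, indexed by tickets $z$ and integers $0\le\tau<T$, with the following property. Take any $j\le2m$ distinct pairs $(z_1,\tau_1),\dots,(z_j,\tau_j)$ and any $w\ge P$ with $\max_v\tau_v+w\le T$. The empirical distribution of*

$$\big(B(z_1,\tau_1+t),\dots,B(z_j,\tau_j+t)\big),\qquad 0\le t<w,$$

*is within total variation distance $N^{-1/8}$ of $\nu^{\otimes j}$.*

*Proof.* See Appendix A.2. ∎

Fix such a table. The MDP of agent $i$ is defined as follows.

**Frames.** The agent is either *off* or has a *phase* in $\{0,\dots,T-1\}$ that advances cyclically. One cycle is a *frame*, divided into $N$ subframes of $m$ slots. An off agent stays off if it waits, and otherwise begins a frame in the next slot. At each transition, an independent *reset* of probability $\eta$ overrides all other rules and turns the agent off. Assumption 2 thus holds.

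**Keys.** In subframe $i$ the agent is a *dealer*. In each slot of this subframe, its state shows $N-1$ fresh fair bits, one for each $j\ne i$. Over the subframe they form keys $x_{ij}\in\{0,1\}^m$.

In subframe $j\ne i$, the agent's actions are recorded as a word $y_{ji}\in\{0,1\}^m$, with $0$ for *wait* and $1$ otherwise. This word is its attempted copy of $x_{ji}$.

**Activation.** On completing a frame, the agent tosses an independent coin and is *active* in the next frame with probability $m/N$. A frame begun from the off state is inactive.

**Presenting a ticket.** The first $P$ actions of an active frame, read as bits in the same way, name a ticket. The ticket is accepted if $i\in S$ and

$$z_{ij}=x_{ij}\quad\text{and}\quad z_{ji}=y_{ji}\qquad\text{for all }j\in S\setminus\{i\},$$

where the words are the agent's own records from its preceding frame. If the bits name no acceptable ticket, the agent receives the *default* ticket with $S=\{i\}$. At each phase $\tau\ge P$, the agent is *scheduled* if its seat lies in $B(z,\tau)$. It is not scheduled in any other situation.

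**Local cost.** The agent pays $L$ if it is off, if it is scheduled and does not offload, or if it offloads without being scheduled. Otherwise it pays nothing.

The state stores the phase, the activity flag, the ticket bits and the words of two frames, which takes $O(Nm)$ bits. Every rule refers only to the agent's own state and action, so transitions are independent.

Two agents are *in step* if they have the same phase. They are *linked* in a common frame if $y_{ij}=x_{ij}$ and $y_{ji}=x_{ji}$. If $i$ and $j$ are in step and hold the same ticket, then $x_{ij}=z_{ij}=y_{ij}$ and $x_{ji}=z_{ji}=y_{ji}$. Hence

$$\text{agents that are in step and hold the same ticket were linked in the preceding frame.} \tag{3}$$

### 4.4 The cost of linking agents

An *epoch* is a run of $D=mT$ slots, numbered $0,\dots,D-1$, with resets suppressed. It starts from any fixed past and any joint state in which at most $\sqrt N$ agents are off. Let $I$ be the set of agents that are not off at slot $0$. Their phases are deterministic throughout the epoch.

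A *trial* is an unordered in-step pair from $I$, together with one of its frames contained in slots $1,\dots,D-1$. The trial *succeeds* if the pair is linked in that frame.

**Lemma 3.** *For any protocol, let $\ell$ be the number of successful trials in an epoch and let $b=\sum_{t<D}\mathbb E|M_t|$. Then $2m\,\mathbb E\ell\le b+mN^2/2$.*

*Proof.* Let $\ell_0\le mN^2/2$ be the number of trials. Each has an error word $(x_{ij}\oplus y_{ij},\,x_{ji}\oplus y_{ji})$ of $2m$ bits. Let $e$ collect all these bits. Let $e_t$ be those produced in slot $t$, let $n_t$ be their number, and let $X_t$ be the corresponding key bits.

Let $\mathcal G_t$ consist of $\mathcal F_t$ and the current states of the agents that are not dealers. Then $X_t$ is uniform and independent of $\mathcal G_t$, and $\mathcal G_t$ determines $e_{<t}$. An agent in step with a dealer is not itself a dealer, so the copied bits are functions of $(\mathcal G_t,M_t)$. Writing $H$ for entropy in bits,

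$$H(e_t\mid e_{<t})\ge H(e_t\mid\mathcal G_t,M_t)=H(X_t\mid\mathcal G_t,M_t)\ge n_t-H(M_t\mid\mathcal G_t)\ge n_t-\mathbb E|M_t|.$$

The last step holds because the code is prefix-free. Summing over $t$ gives $H(e)\ge2m\ell_0-b$.

An error word is zero when its trial succeeds, so its entropy is at most $1+2m\Pr(\text{failure})$. Thus $H(e)\le\ell_0+2m(\ell_0-\mathbb E\ell)$. Comparing the two bounds proves the lemma. ∎

At rate $\rho N$, the coordinator can therefore link at most about a fraction $\rho$ of all pairs. Late activation turns this into a fraction $\rho$ of the active pairs, which yields the following bounds.

**Proposition 2.** *Let Assumption 1 hold, and fix $\lambda\in(0,\Lambda)$ and $\varepsilon>0$. For $m$ large enough and all $N$ large enough in terms of $m$, the instance of Section 4.3 belongs to $\mathcal I_N(\Lambda)$ and satisfies*

$$J^\star\le\bar f(\lambda)+\varepsilon. \tag{4}$$

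*Every protocol on it, with cost $J$ and rate $R$, satisfies*

$$J\ge F(\lambda)-c_\Lambda Q(\lambda)\frac RN-\varepsilon
\qquad\text{and}\qquad
J\ge\bar f(\lambda)+d(2)Q(\lambda)\Big(1-\frac RN\Big)-\varepsilon. \tag{5}$$

*Proof.* See Appendices A.3 and A.4. ∎

### 4.5 The worst-case gap

**Theorem 1.** *Let Assumption 1 hold, fix $\Lambda>0$, and put $\kappa=c_\Lambda Q(\Lambda)$. Suppose that $R_N/N\to\rho\in[0,1]$. The worst-case average-cost gap $G_N=G_N(\Lambda,R_N)$, over ergodic instances of optimal load at most $\Lambda$, satisfies*

$$\max\big\{\Delta(\Lambda)-\kappa\rho,\ (1-\rho)\,d(2)Q(\Lambda)\big\}\le\liminf_{N\to\infty}G_N\le\limsup_{N\to\infty}G_N\le(1-\rho)\Delta(\Lambda).$$

*In particular:*

1. *If $R_N=o(N)$, then $G_N\to\Delta(\Lambda)$.*
2. *$G_N\to0$ if and only if $\rho=1$.*
3. *If $d$ is linear, then $G_N\to(1-\rho)\Delta(\Lambda)$.*
4. *If $d(n)=(n-1)^\alpha$ with $\alpha>1$ fixed, the outer bounds differ by $o(\Delta(\Lambda))$ as $\Lambda\to\infty$, uniformly in $\rho$.*

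*Proof.* The upper bound follows from Proposition 1, since $R_{\max}/N\to1$. Subtracting (4) from (5) and letting $\varepsilon\to0$ gives, for every $\lambda\in(0,\Lambda)$,

$$\liminf_N G_N\ge\max\big\{F(\lambda)-\bar f(\lambda)-\kappa\rho,\ (1-\rho)d(2)Q(\lambda)\big\}.$$

Taking the supremum over $\lambda$ and using continuity gives the lower bound. Items 1 and 2 follow at once. Item 3 follows from $\Delta(\Lambda)=d(2)Q(\Lambda)$ for linear $d$. Item 4 is proved in Appendix A.5. ∎

**Remark 1 (Discounting).** Start with all agents off, and replace time averages by $(1-\gamma)\sum_t\gamma^t(\cdot)$ in both cost and rate. Inequalities (4) and (5) remain valid for large $N$ if $N(1-\gamma)\to0$. This is proved at the end of Appendix A.4.

**Remark 2 (Incentive to offload).** Assumption 1 of [1] asks that an isolated offload lower the immediate cost. Our instance meets this condition if the penalty for leaving the schedule is charged one slot later, through a flag in the state, and each non-offloading action costs an extra $\eta$. Every average cost then changes by at most $N\eta(L+1)=o(1)$. Theorem 1 therefore also holds under that assumption.

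## 5 Numerical examples

The values in this section are computed in closed form.

### 5.1 Size of the gap

For an integer $\Lambda$, the penalty $n-1$ gives $\Delta=\kappa=\Lambda$. The penalty $(n-1)^2$ has $F(x)=x^3+x^2$ and $\nabla^2f(n)=6n+2$, so $\Delta=3\Lambda^2-\Lambda$ and $\kappa=3\Lambda^2+4\Lambda$. The table lists the limiting gap, or the interval to which Theorem 1 confines it.

| $d(n)$ | $\Lambda$ | $o(N)$ bits | $N/2$ bits | $N$ bits |
|---|---|---|---|---|
| $n-1$ | 1 | 1 | 0.5 | 0 |
| $n-1$ | 10 | 10 | 5 | 0 |
| $(n-1)^2$ | 1 | 2 | [0.5, 1] | 0 |
| $(n-1)^2$ | 10 | 290 | [120, 145] | 0 |

For $\Lambda=1$ the hard instances have $J^\star$ arbitrarily close to zero. Hence no rate $\rho N$ with $\rho<1$ guarantees a bounded ratio to the optimal cost.

### 5.2 A linear penalty does not make the decomposition exact

The disagreement with [1, Proposition 1] is visible with two agents and $d(n)=n-1$. In each slot, each agent independently has a task with probability $1/2$, and pays $1$ if it has a task and does not offload.

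An optimal global policy offloads one task whenever there is one, breaking ties at random. It costs $1/4$ per slot. Each agent offloads with probability $3/8$ in every slot, so the constant-frequency hypothesis of that proposition holds. Independent local policies with offloading probabilities $\theta_1,\theta_2$ cost at least

$$(\tfrac12-\theta_1)_++(\tfrac12-\theta_2)_++2\theta_1\theta_2\ge\tfrac12 .$$

The comparison holds in every slot, and so for every discount factor. It also survives a small extra cost for not offloading, which enforces the incentive assumption of [1].

The proof of [1, Lemma 1] sets $\mathbb E[n(a)\mid a_i=\text{offload}]=1+\theta_{-i}$. This is valid for independent decisions, but an optimal global policy can correlate them.

## 6 Conclusions

Under Assumptions 1 and 2, at bounded optimal load and for large $N$, the local policies of DCC have the best worst-case average cost guarantee available at any sublinear rate. Closing the gap requires asymptotically as many bits as dictating every action. For linear penalties, no protocol improves on time-sharing between these two extremes in the worst case.

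Two questions remain open. The first is the exact curve for nonlinear penalties when $0<\rho<1$. The second is whether the same curve holds for local MDPs with polynomially many states. Any general guarantee that light signals improve on $\Delta(\Lambda)$ must restrict the local MDPs.

## A Theoretical proofs

In Appendices A.3 and A.4, $\epsilon_m$ denotes quantities that depend only on $m,d,\lambda,\Lambda$ and tend to zero as $m\to\infty$. There, $o(1)$ refers to $N\to\infty$ with $m$ fixed, uniformly over protocols and starting states.

### A.1 Proof of Lemma 1

For $s\in[0,1]$, let $V_s$ be the sum of independent Bernoulli$(sp_j)$ variables and an independent Poisson$((1-s)\mu)$ variable. Let $V_{s,j}$ be this sum without its $j$-th Bernoulli term. Polynomial growth allows differentiation under the expectation:

$$\frac{\mathrm d}{\mathrm ds}\mathbb Ef(V_s)=\sum_jp_j\big(\mathbb E\nabla f(V_{s,j})-\mathbb E\nabla f(V_s)\big)=-s\sum_jp_j^2\,\mathbb E\nabla^2f(V_{s,j}).$$

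Integrating gives

$$F(\mu)-\mathbb Ef(W)=\sum_jp_j^2\int_0^1s\,\mathbb E\nabla^2f(V_{s,j})\,\mathrm ds. \tag{6}$$

The right side is nonnegative by (1), and it is at most $c_\Lambda\sigma$ when $\mu\le\Lambda+1$. This proves (a) and (b).

By (1), the function $g(n)=f(n)-d(2)n(n-1)$ is convex on the nonnegative integers. The linear interpolation of $n(n-1)$ at $\mu$ is $\mu^2-Q(\mu)$, so Jensen's inequality gives

$$\mathbb Eg(W)\ge\bar f(\mu)-d(2)(\mu^2-Q(\mu)).$$

Adding $d(2)\,\mathbb E[W(W-1)]=d(2)(\mu^2-\sigma)$ proves (c). ∎

### A.2 Proof of Lemma 2

We use McDiarmid's inequality [16]. If changing the $i$-th of finitely many independent inputs changes a function by at most $\delta_i$, then the function deviates from its mean by $\delta$ or more with probability at most $2\exp(-2\delta^2/\sum_i\delta_i^2)$.

Draw all table entries independently from $\nu$. Fix the $j$ pairs, the length $w$, and a set $\mathcal E$ of $j$-tuples of subsets of $[m]$. For each $t$, the indices $(z_v,\tau_v+t)$ are distinct. The empirical frequency of $\mathcal E$ therefore has mean $\nu^{\otimes j}(\mathcal E)$.

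This frequency depends on at most $2mw$ entries. Each entry appears in at most $2m$ of the $w$ tuples, so it changes the frequency by at most $2m/w$. A deviation of $N^{-1/8}$ thus has probability at most

$$2\exp\!\big(-wN^{-1/4}/(4m^3)\big)\le2\exp\!\big(-N^{1/4}/(4m^3)\big).$$

For fixed $m$, there are boundedly many sets $\mathcal E$, and the number of choices of the pairs and of $w$ is polynomial in $N$. A union bound completes the proof. ∎

### A.3 Proof of Proposition 2: optimal cost and load

**A global policy.** Since $J^\star$ does not depend on the initial state, start with all agents off. Off agents play *local* at multiples of $T$ and wait otherwise, so all agents that are on are in step. Inactive agents copy the dealer's bits using *wait* and *local*, and wait when there is nothing to copy.

In a given frame, let $A$ be the set of agents active at its start, and let $A'$ be the corresponding set for the preceding frame. Choose $S\subseteq A\setminus A'$ of size $\min(m,|A\setminus A'|)$. All members of $S$ completed the preceding frame while inactive, so they are pairwise linked.

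They all present the ticket with set $S$ and words $z_{ij}=x_{ij}$, which is accepted. The other active agents present their default tickets. Tickets are spelled with *wait* and *local*, and every agent offloads exactly when scheduled.

**Local costs.** Only off agents pay. An agent is off at a slot $t\ge1$ only if it was reset during the last $T$ transitions. The expected local cost of such a slot is therefore at most $N\eta TL=o(1)$.

**Congestion.** Resets during a frame only remove offloads, so we may ignore them. The size $|A|$ is stochastically dominated by a Binomial$(N,m/N)$ variable, which exceeds $2m$ with probability at most $e^{-m/3}$. By Cauchy–Schwarz and polynomial growth,

$$\mathbb E\big[f(|A|)\mathbf 1\{|A|>2m\}\big]\le\epsilon_m .$$

Now suppose $|A|\le2m$, and apply Lemma 2 to the tickets in use over phases $P,\dots,T-1$. The average congestion cost of the frame is at most $\mathbb Ef(W_0+V)+o(1)$, where $V$ is an independent Binomial$(|A\setminus S|,\lambda/m)$ variable. Here $W_0$ bounds the offloads from $S$ and $V$ bounds those from default tickets. Moreover,

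$$\mathbb Ef(W_0+V)\le\bar f(\lambda)+\mathbb E\big[f(k+V)\mathbf 1\{V>0\}\big]\le\bar f(\lambda)+C\sqrt{|A\setminus S|/m},$$

where $C$ depends only on $d$ and $\lambda$. The last step uses Cauchy–Schwarz, $\mathbb EV\le2\lambda$, and $\Pr(V>0)\le\lambda|A\setminus S|/m$.

Finally, $|A\setminus S|\le(|A|-m)_++|A\cap A'|$, so $\mathbb E|A\setminus S|\le\sqrt m+m^2/N$. Every frame therefore has expected average cost at most $\bar f(\lambda)+\epsilon_m+o(1)$. This proves (4).

**Load.** Take any optimal stationary policy, again started with all agents off. In $h$ slots an agent tosses at most $h/T$ activation coins, so its expected number of active frames is at most $(h/T)(m/N)$. By Lemma 2, each such frame has at most $T(\lambda/m+N^{-1/8})$ scheduled slots. Every unscheduled offload costs $L\ge m$. The load is therefore at most

$$\lambda+mN^{-1/8}+J^\star/L\le\lambda+\epsilon_m+o(1).$$

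This is below $\Lambda$ for large $m$ and $N$, so the instance belongs to $\mathcal I_N(\Lambda)$. ∎

### A.4 Proof of Proposition 2: the bound for all protocols

Let $(\Phi,c)$ be either $(F,c_\Lambda)$ or $(\bar f+d(2)Q,\ d(2))$. In both cases $\Phi$ is continuous and nonnegative, and Lemma 1 gives

$$\mathbb Ef(W)\ge\Phi(\mu)-c\sigma\qquad\text{whenever }\mu\le\Lambda+1. \tag{7}$$

To prove both parts of (5), it suffices to show that $J+cQ(\lambda)R/N\ge\Phi(\lambda)-\epsilon_m-o(1)$. Steps 1–3 work within one epoch, and Step 4 restores the resets.

**Step 1: blocks.** Divide slots $2T,\dots,D-1$ into consecutive blocks of $P$ slots, discarding any remainder. The blocks cover a fraction $1-2/m-o(1)$ of the epoch.

An agent of $I$ is *settled* in a block if its phase is at least $P$ throughout the block. The block then lies in one of its frames, and the preceding frame lies in slots $1,\dots,D-1$. Being settled is a deterministic property.

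Each agent of $I$ is unsettled in at most $2(m+1)$ blocks, and the number of blocks tends to infinity. Since $|I|\ge N-\sqrt N$, all but an $o(1)$ fraction of the blocks have $(1-o(1))N$ settled agents.

Let $A$ be the set of settled active agents in a block. Its size is binomial, with one trial per settled agent and success probability $m/N$. In the blocks just described, $|A|/m$ has mean $1-o(1)$ and variance at most $1/m$. Write $\chi=\mathbf 1\{|A|\le m+m^{2/3}\}$. Chebyshev's inequality and the continuity of $\Phi$ give, for these blocks,

$$\mathbb E\big[\chi\,\Phi(\lambda|A|/m)\big]\ge\Phi(\lambda)-\epsilon_m-o(1). \tag{8}$$

For the remaining blocks the left side is nonnegative.

**Step 2: the cost of one block.** Fix a realization and a block $\beta$. Partition $A$ into classes of agents with the same ticket and the same phase. Let $\ell_\beta$ be the number of unordered pairs that share a class. Members of a class have distinct seats, so the seat set $C_v$ of class $v$ has the size of that class. Thus

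$$\sum_v|C_v|=|A|,\qquad\sum_v|C_v|^2=|A|+2\ell_\beta .$$

Suppose $\chi=1$. For large $m$, this implies $|A|\le2m$ and $\lambda|A|/m\le\Lambda+1$.

A slot in which $n$ members of $A$ are scheduled costs at least $f(n)$. Indeed, either they all offload, or one of them pays $L\ge f(2m)$. Lemma 2 holds for all choices of tickets at once, so it applies however the protocol chose them. The average cost of the block is therefore at least $\mathbb Ef(W')-o(1)$, where

$$W'=\sum_v|B_v\cap C_v|$$

and the $B_v$ are independent draws from $\nu$.

Let $W$ count, over all $v$, the tokens of draw $v$ that land in $C_v$. It is a sum of independent Bernoulli variables with parameters $q_l|C_v|/m$, so

$$\mu=\lambda|A|/m,\qquad\sigma=Q(\lambda)(|A|+2\ell_\beta)/m^2 .$$

We have $W'\le W$. They differ only if two tokens of one draw $v$ land on the same seat of $C_v$, which has probability at most $|A|\binom k2/m^2\le k^2/m$. Cauchy–Schwarz then gives $\mathbb Ef(W')\ge\mathbb Ef(W)-\epsilon_m$. By (7),

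$$\frac1P\sum_{t\in\beta}r(s_t,a_t)\ge\chi\,\Phi(\lambda|A|/m)-\frac{2cQ(\lambda)}{m^2}\ell_\beta-\epsilon_m-o(1). \tag{9}$$

This also holds when $\chi=0$, because costs are nonnegative.

**Step 3: counting pairs.** By (3), a pair counted by $\ell_\beta$ succeeded in the trial of its preceding frame, and both its agents were then activated. The two activation coins are tossed after that trial is decided, so they both succeed with conditional probability $(m/N)^2$. Each trial concerns at most $T/P$ blocks. Lemma 3 and $T=Nm$ give

$$\sum_\beta P\,\mathbb E\ell_\beta\le T\frac{m^2}{N^2}\,\mathbb E\ell\le\frac{m^2}{2N}\Big(b+\frac{mN^2}2\Big).$$

Since $D=m^2N$, it follows that

$$\frac1D\sum_\beta P\,\frac{2\,\mathbb E\ell_\beta}{m^2}\le\frac b{ND}+\frac1{2m}.$$

Take expectations in (9), sum over the blocks, and use (8). Every epoch satisfies

$$\frac1D\sum_{t<D}\mathbb E\Big[r(s_t,a_t)+\frac{cQ(\lambda)}N|M_t|\Big]\ge\Phi(\lambda)-\epsilon_m-o(1). \tag{10}$$

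**Step 4: restoring the resets.** In the actual system, put

$$g_t=\mathbb E\big[r(s_t,a_t)+cQ(\lambda)|M_t|/N\big].$$

Each off agent pays $L\ge1$. By Markov's inequality, more than $\sqrt N$ agents are off at slot $t$ with probability at most $g_t/\sqrt N$.

Independently of $(\mathcal F_t,s_t)$, the next $D$ transitions contain no reset with probability at least $1-N\eta D=1-o(1)$. Condition on this event and on a value of $(\mathcal F_t,s_t)$ with at most $\sqrt N$ agents off. Slots $t,\dots,t+D-1$ then form an epoch. All costs and message lengths are nonnegative, so (10) gives

$$\frac1D\sum_{j<D}g_{t+j}\ge\phi\,\Big(1-\frac{g_t}{\sqrt N}\Big)\qquad\text{for all }t, \tag{11}$$

where $\phi=\Phi(\lambda)-\epsilon_m-o(1)$ does not depend on $t$. We may assume $\phi\ge0$, since otherwise there is nothing to prove.

Average (11) over $t<h$ and let $h\to\infty$. This yields

$$J+cQ(\lambda)\frac RN\ \ge\ \limsup_{h\to\infty}\frac1h\sum_{t<h}g_t\ \ge\ \frac{\phi}{1+\phi/\sqrt N}\ \ge\ \Phi(\lambda)-\epsilon_m-o(1),$$

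which proves (5). ∎

**The discounted version.** If $N(1-\gamma)\to0$, then $\gamma^D\to1$. Multiplying (11) by $(1-\gamma)\gamma^t$ and summing gives

$$\big(\gamma^{-D}+\phi/\sqrt N\big)(1-\gamma)\sum_t\gamma^tg_t\ge\phi,$$

which proves (5). For (4), Appendix A.3 bounds the expected cost of each frame separately. The discount weights within a frame differ by a factor $1+o(1)$, and slot $0$ contributes $(1-\gamma)NL=o(1)$. This proves Remark 1. ∎

### A.5 Proof of item 4 of Theorem 1

All limits here are as $\Lambda\to\infty$. For $d(n)=(n-1)^\alpha$ we have $\nabla^2f(n)\sim\alpha(\alpha+1)n^{\alpha-1}$ for large $n$.

Fix an integer $j\ge\alpha$. The factorial moment bound gives $\mathbb EV^j\le(1+o(1))\Lambda^j$, uniformly over Bernoulli–Poisson sums of mean at most $\Lambda+1$. By Jensen's inequality, $\mathbb EV^{\alpha-1}\le(1+o(1))\Lambda^{\alpha-1}$. Hence

$$\kappa\le(1+o(1))\,\tfrac12\alpha(\alpha+1)\Lambda^{\alpha-1}Q(\Lambda).$$

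Next apply (6) with $\lfloor\Lambda\rfloor$ parameters equal to $1$ and one equal to $\Lambda-\lfloor\Lambda\rfloor$. Then $\mathbb Ef(W)=\bar f(\Lambda)$ and $\sigma=Q(\Lambda)$. Each variable inside the integral has mean in $[\Lambda-1,\Lambda]$ and variance at most $\Lambda$. Chebyshev's inequality and (1) give

$$\Delta(\Lambda)\ge F(\Lambda)-\bar f(\Lambda)\ge(1-o(1))\,\tfrac12\alpha(\alpha+1)\Lambda^{\alpha-1}Q(\Lambda).$$

Thus $\kappa\le(1+o(1))\Delta(\Lambda)$. The outer bounds of Theorem 1 differ by at most $\rho(\kappa-\Delta(\Lambda))$, which is $o(\Delta(\Lambda))$ uniformly in $\rho$. ∎
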